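\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{mybox}{arc=2mm,boxrule=0.6pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{\llbracket #1\rrbracket}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{\textbf{A Statistical Separation of Score-Based and Drifting Models:\\ Laplace Drifting Loses Exactly One Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
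A drifting model learns a one-step generator by moving its samples along a kernel mean-shift field. For the default Laplace kernel, this field is a rescaled score-mismatch plus a residual that has appeared negligible in both theory and experiments. We show that the residual changes the rate at which the model learns from data. Consider $n$ samples from a positive density of smoothness $s\ge 3d/2+6$ on the torus of dimension $d\ge2$. At a small temperature $\tau$, the squared total-variation risk of optimally stopped Laplace drifting has exact order
\[
n^{-\frac{2s}{2s+d}}+(\tau^2/n)^{\frac{2s}{2s+d+1}}.
\]
At a fixed temperature, drifting therefore learns at the minimax rate of dimension $d+1$. It regains the rate of dimension $d$ when $\tau$ falls to $n^{-1/(4s+2d)}$. The exact score-mismatch field with the same numerator is minimax optimal even at a fixed temperature. The bounds concern the full nonlinear dynamics on the empirical measure, have no logarithmic factors, and extend to smoother Mat\'ern kernels. The upper bound allows an arbitrary smooth positive initialization, and the lower bound survives an oracle choice of the training horizon. The loss arises because the residual is dispersive: it copies sampling noise into the model at frequencies where the signal has not yet been learned.
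\end{abstract}

\section{Introduction}
Diffusion models generate data through many denoising steps, and with a suitably fitted score they estimate smooth distributions at nearly minimax rates~\cite{oko}. Drifting models~\cite{deng} move the iteration into training. Generated samples are attracted to nearby data and repelled by nearby generated samples, and a one-step generator is regressed onto the displaced points.

Lai et al.~\cite{lai} interpret drifting as a nonparametric realization of score-based modeling. For a Gaussian kernel the drifting field is a difference of smoothed scores, as in the score-difference flow of~\cite{weber}. For the Laplace kernel used in practice there are additional terms, which they show to be small under high-dimensional concentration assumptions. Experiments in~\cite{lai,franz} find little difference in sample quality when Laplace drifting is replaced by an exact score field.

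A comparison of fields leaves open whether the two methods learn equally well. Training is long and reuses a finite dataset, so a small term has time to accumulate. The natural test for a nonparametric method is its risk as a function of the sample size. In this article we determine that risk, up to constants, for drifting and for its score-based counterpart. The two risks differ by a power of $n$.

The main conclusions, for squared total variation and sufficiently smooth positive densities on the torus, are as follows.
\begin{mybox}
\begin{itemize}
\item \textbf{Exact Score-Mismatch:} the minimax risk $n^{-2s/(2s+d)}$, at a temperature that need not depend on $n$.
\item \textbf{Laplace Drifting, Fixed Small Temperature:} risk $n^{-2s/(2s+d+1)}$, and no stopping time improves it.
\item \textbf{Transition:} the residual is statistically negligible precisely when $\tau\lesssim n^{-1/(4s+2d)}$.
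\item \textbf{Mat\'ern Kernel of Order $m$:} the residual costs $d/(m-1)$ dimensions. The Laplace kernel has $m=d+1$.
\end{itemize}
\end{mybox}
Section~\ref{sec:main} gives the precise statements, including the temperature range. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\section{Preliminaries}
\subsection{Mean-Shift and Its Score-Based Counterpart}
\paragraph{Kernels.}
We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure, and identify measures with their periodic lifts. For $m\ge d+1$, the Mat\'ern kernel $k_\tau$ of order $m$ is the probability density on $\mathbb R^d$ with Fourier transform $(1+\tau^2|\xi|^2)^{-m/2}$. The case $m=d+1$ is the Laplace kernel $k_\tau(z)\propto e^{-|z|/\tau}$. We use the standard bounds
\begin{equation}\label{eq:kernel}
k_1(z)\asymp(1+|z|)^{(m-d-1)/2}e^{-|z|},\qquad
|\nabla k_1(z)|+|z|\,|\nabla^2k_1(z)|\lesssim e^{-|z|/2}.
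\end{equation}

\paragraph{Two Fields with One Numerator.}
Let $G$ be convolution with the Mat\'ern kernel of order $m+2$ and temperature $\tau$. For $\kappa\in\{\tau^2,0\}$, put
\begin{equation}\label{eq:U}
K:=(1-\kappa\Delta)G,\qquad U_\pi:=\frac{\nabla G\pi}{K\pi}.
\end{equation}
If $\kappa=\tau^2$, then $K\pi=k_\tau*\pi$. Differentiating the Fourier transform of $k_\tau$ gives
\[
\frac{\int k_\tau(x-y)(y-x)\,\pi(\mathrm dy)}{\int k_\tau(x-y)\,\pi(\mathrm dy)}=m\tau^2\,U_\pi(x),
\]
so $U_\pi$ is the \emph{mean-shift field} of~\cite{deng} up to a constant. If $\kappa=0$, then $U_\pi$ is the \emph{exact score} $\mathbf s_\pi:=\nabla\log G\pi$. These identities appear in~\cite{franz,lee}, and the choice $\kappa=0$ is the sharp normalization of Franz et al.~\cite{franz}.

With the pre-conditioner $\alpha_\pi:=G\pi/K\pi$, we have
\begin{equation}\label{eq:decomp}
U_p-U_q=\alpha_q\,(\mathbf s_p-\mathbf s_q)+(\alpha_p-\alpha_q)\,\mathbf s_p .
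\end{equation}
This is the companion-kernel form~\cite{bala} of the score-plus-residual decomposition in~\cite{lai}. We call its last term the \emph{residual}. For fixed smooth positive $p$ and $q$, it has size $\mathcal O(\tau^2)$.

\subsection{Training on a Finite Dataset}
\paragraph{Dynamics.}
Let $\mu$ be the empirical measure of $n$ independent samples from $p$. In the limit of small steps and exact regression, the model distribution solves
\begin{equation}\label{eq:flow}
\partial_tq_t+\dv(q_tv_t)=0,\qquad v_t=U_\mu-U_{q_t}.
\end{equation}
The field $U_\pi(x)$ is Lipschitz in $x$, and Lipschitz in $\pi$ for the $W_1$ distance. The usual fixed-point argument~\cite{dobrushin} gives a unique global solution, which is the pushforward of $q_0$ by a bi-Lipschitz map. This map is the one-step generator. If $q_0$ is bounded, then $q_t$ is bounded and depends continuously on $t$ in $L^2$.

\paragraph{Risk.}
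Let $\mathcal P$ be the set of probability densities with $\|p\|_{H^s}\le L$ and $p\ge1/L$. The minimax risk over $\mathcal P$ for the loss $\|\hat p-p\|_1^2$ has the classical order $n^{-2s/(2s+d)}$~\cite{yangbarron}. For a training horizon $S$, we evaluate a checkpoint drawn uniformly from the second half of training:
\[
\Err(S):=\frac2S\int_{S/2}^S\|q_t-p\|_1^2\dd t,\qquad
\mathcal R_n:=\inf_{S>0}\ \sup_{p\in\mathcal P}\ \E\,\Err(S)\quad\text{with }q_0\equiv1.
\]
The averaging is needed only for the lower bound.

\section{Separating Drifting Models from Score-Based Models}\label{sec:main}
\subsection{Mat\'ern Kernels: Signal and Noise Enter at Different Frequencies}
We first describe the mechanism heuristically. Linearize \eqref{eq:flow} at $p$ and freeze the coefficients at a point where $U_p=b$. Up to a positive factor and lower-order terms, a high-frequency mode of $q_t-\mu$ is multiplied by
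\[
\exp\big(-t\,a(\xi)\,(1+i\kappa\,b\cdot\xi)\big),\qquad a(\xi)\asymp\tau^{-m-2}|\xi|^{-m}.
\]
The score term damps the mode, and the residual rotates its phase. Damping is needed to learn the signal. Rotation alone is enough to acquire noise, because the noise enters $q_t$ with one minus this multiplier. When $\kappa|\xi|\gg1$, rotation is much faster than damping.

Thus, by the time $T$ at which the signal is resolved up to frequency $M$, noise has entered up to a frequency $N\ge M$. Balancing bias and variance leads to the following definitions of $M,N,T$ and $\eps$:
\begin{equation}\label{eq:scales}
N=M(1+\kappa M)^{\frac1{m-1}},\qquad \eps^2=M^{-2s}=\frac{N^d}{n},\qquad T=\tau^{m+2}M^m .
\end{equation}
Solving for $\eps$ gives
\begin{equation}\label{eq:rate}
\eps^2\asymp n^{-\frac{2s}{2s+d}}+\Big(\frac{\kappa^\gamma}{n}\Big)^{\frac{2s}{2s+d+\gamma}},\qquad \gamma:=\frac d{m-1}.
\end{equation}
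Our two theorems show that this is the true risk of the nonlinear flow.

\begin{assumption}[Parameter Range]\label{ass}
Fix $d\ge2$, $m\ge d+1$, $s\ge\frac32(m+3)$, $L>1$ and $\vartheta\in(\frac12,\frac m{m+2})$. We take $\kappa\in\{\tau^2,0\}$, $n\ge n_0$ and
\[
n^{-\vartheta/(2s+d)}\le\tau\le\tau_0 .
\]
Here $\tau_0\in(0,1]$ is sufficiently small and $n_0$ is sufficiently large. These numbers, and the constants $c,C>0$ below, depend only on $(d,m,s,L,\vartheta)$.
\end{assumption}

\begin{theorem}[Upper Bound from Any Initialization in the Class]\label{thm:upper}
Under Assumption~\ref{ass}, for all $p,q_0\in\mathcal P$, with probability at least $1-1/n$,
\begin{mybox}
\[
\sup_{T/2\le t\le T}\chi^2(q_t\,\|\,p)\le C\eps^2 .
\]
\end{mybox}
\end{theorem}

\begin{theorem}[Matching Lower Bound for Every Horizon]\label{thm:lower}
Under Assumption~\ref{ass}, $\mathcal R_n\ge c\eps^2$. Moreover, there are $p,q_0\in\mathcal P$ such that, with probability at least $c$,
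\begin{mybox}
\[
\inf_{S>0}\Err(S)\ge c\eps^2 .
\]
\end{mybox}
\end{theorem}

In the second statement, the horizon may depend on both the data and the true density. Squared Hellinger distance and $\mathrm{KL}(q_t\|p)$ lie between $\|q_t-p\|_1^2$ and $\chi^2(q_t\|p)$ up to constants, so both boxed bounds hold for these losses too.

\subsection{Laplace Kernels: The Residual Costs Exactly One Dimension}
Since $\Err\le4$ and $\eps^2\ge1/n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\mathcal R_n\asymp\eps^2$. The Laplace kernel has $\gamma=1$, and \eqref{eq:rate} yields the following separation.

\begin{corollary}[Laplace Drifting versus Exact Score-Mismatch]\label{cor}
Let $m=d+1$, so that the smoothness condition in Assumption~\ref{ass} reads $s\ge3d/2+6$. Under that assumption,
\begin{mybox}
\[
\mathcal R_n^{\mathrm{drift}}\asymp n^{-\frac{2s}{2s+d}}+\Big(\frac{\tau^2}{n}\Big)^{\frac{2s}{2s+d+1}},
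\qquad\qquad
\mathcal R_n^{\mathrm{score}}\asymp n^{-\frac{2s}{2s+d}} .
\]
\end{mybox}
Within this temperature range, Laplace drifting is minimax optimal if and only if $\tau=\mathcal O(n^{-1/(4s+2d)})$.
\end{corollary}

Because $\vartheta>1/2$, the range contains temperatures on both sides of the transition. The loss can be avoided by lowering the temperature with the sample size, or by changing the normalizer to $G\pi$. At a fixed temperature, the ratio of the two risks grows like a power of $n$, however small the residual in \eqref{eq:decomp} is on any fixed smooth pair.

\section{Relationship to Existing Results}
\paragraph{Field Alignment.}
The high-dimensional alignment theorems of Lai et al.~\cite{lai} let the dimension grow under a shell assumption. We fix the dimension and let the sample size grow, so Corollary~\ref{cor} does not contradict them. It shows that closeness of the fields does not imply statistical equivalence. It also gives a statistical advantage for the normalization of~\cite{franz}, which was introduced to make the field conservative.

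\paragraph{Identifiability and Dynamics.}
Lee and Chun~\cite{lee} prove identifiability for Mat\'ern drifting. They list finite-sample guarantees and convergence of training as open questions. Balasubramanian~\cite{bala} obtains conditional, time-averaged bounds on the drift of a finite particle system. St\'ephanovitch and Aamari~\cite{sa} study infinite data. They prove a worst-case KL lower bound of order $t^{-2s/(d+1)}$ for Laplace drifting, which corresponds to our bias term, and local exponential convergence for a multiscale variant. The slow damping of high frequencies was identified by Fourier linearization in~\cite{turan}; see also~\cite{brown}. The dispersive term is proportional to the score of the target, so it disappears when the target is treated as locally flat. To our knowledge, neither its effect on the variance nor the risk of \eqref{eq:flow} has been determined before.

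\paragraph{Early Stopping and Proof Techniques.}
Early stopping is a classical spectral regularizer~\cite{yao}, and Yang and E~\cite{yange} use it to prove generalization in a model of adversarial training. We combine decay of a weak energy with a bound on a strong norm, following Nash's method~\cite{nash}. A similar strategy is used for kernel discrepancy flows in~\cite{chizat}. Our commutator estimates are standard tools for transport equations~\cite{dl,bcd}. The additional difficulty here is a term of higher order than the dissipation, driven by an atomic target, in a flow with no known gradient structure.

\section{Conclusion}
We determined the risk of drifting on a finite dataset. At a fixed small temperature, the exact score-mismatch is minimax optimal, while Laplace drifting needs as many samples as an optimal method needs in one more dimension. The gap closes at $\tau\asymp n^{-1/(4s+2d)}$.

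The results concern periodic positive densities, continuous time, exact regression, and the mean-shift field \eqref{eq:U}. They do not cover mini-batches, guidance, or the second softmax in the released implementation~\cite{deng,gretton}. We have not optimized the smoothness threshold. The rates for rough densities and for data on unknown manifolds remain open.

\appendix
\section{Proof of the Upper Bound}\label{app:upper}
\subsection{Proof Roadmap and Notation}
\paragraph{Proof Roadmap.}
We split the empirical measure at frequency $N$ into a regular target and a small Lipschitz forcing. We then run a continuity argument on a smoothness norm truncated at frequency $M$. While this norm is bounded, a weak energy decays (Step~1). Comparison with the Fokker--Planck equation bounds the time integral of $\Lip(v_t)$ independently of the assumed bound (Step~2). This lets us propagate the truncated norm, using that the dispersive term is antisymmetric to leading order (Step~3). Step~4 closes the argument.

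\paragraph{Symbols and Scales.}
Constants in $\lesssim$ and $\asymp$ depend only on $(d,m,s,L,\vartheta)$. Note that $m\ge3$ and $s\ge m+d/2+5$. Set
\[
\psi(r)=(1+\tau^2r^2)^{-\frac{m+2}2},\quad \phi(r)=(1+\kappa r^2)\psi(r),\quad a(r)=r^2\psi(r),\quad \lambda(r)=(1+\kappa r)a(r).
\]
At $r=|\xi|$, the first three are the symbols of $G$, $K$ and $A:=-\Delta G$. Each of the four changes by a bounded factor when $r$ doubles. For $r\ge1$,
\begin{gather}
\phi\le\psi^{1/2},\qquad \tau r\psi\le\psi^{1/2},\qquad r\phi=(r^{-1}+\kappa r)\,a\le\lambda\le2r^2\psi^{1/2},\label{eq:sym1}\\
\min\{1,\tau^{-m-2}r^{-m}\}\lesssim a(r)\le\tau^{-m-2}r^{-m}.\label{eq:sym2}
\end{gather}
If $\kappa M\le1$, then $M\asymp n^{1/(2s+d)}$ and $T\gtrsim M^{m-\vartheta(m+2)}$. Otherwise $\tau>M^{-1/2}$ and $T\ge M^{1/2}$. Together with \eqref{eq:scales}, this gives, for large $n$,
\begin{equation}\label{eq:scalefacts}
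T\ge n^{c},\qquad \tau M\ge1,\qquad n^c\le M\le N\le2M^{3/2},\qquad a(M)\asymp\lambda(N)\asymp1/T .
\end{equation}
For $r\gtrsim M$, the functions $a$, $r\phi$ and $\lambda$ decay at least like $r^{-d}$, and $\psi^{1/2}$ decays at least like $r^{-(d+3)/2}$. We use this repeatedly to sum over dyadic shells.

\paragraph{Frequency Cutoffs and Norms.}
Let $S_r$ have symbol $\chi_0(\xi/r)$, where $0\le\chi_0\le1$ is smooth and radial, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Put $H_r=I-S_r$. For \emph{dyadic} $r\in\{M,M/2,M/4,\dots\}$, define
\[
P_M:=H_M,\qquad P_r:=S_{2r}-S_r\quad(r<M),\qquad\text{so that}\qquad H_r=\sum_{r\le r'\le M}P_{r'} .
\]
With $\varpi(r):=(1+\min\{r,M\})^{-s}$, let
\[
E_r(f):=\Big(\sum_{|\xi|\ge r}|\hat f(\xi)|^2\Big)^{1/2},\qquad
\nn f:=\sup_{r\ge0}\frac{E_r(f)}{\varpi(r)},\qquad
|f|_*:=\sum_\xi\lambda(|\xi|)\,|\hat f(\xi)| .
\]
Then $E_{2r}(f)\le\|H_rf\|_2\le E_r(f)$. If $f$ has mean zero, then $\|Kf\|_{C^1}+\|\nabla Gf\|_{C^1}\lesssim|f|_*$.

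Each derivative of the symbols $\psi$ and $\phi$ gains a factor $|\xi|^{-1}$, uniformly in $\tau$. Hence a smooth piece of $K$ at frequencies $|\xi|\asymp r$ has a kernel on $\mathbb R^d$ with $L^1$ norm $\mathcal O(\phi(r))$ and first absolute moment $\mathcal O(\phi(r)/r)$. The same holds for $G$ with $\psi$, and each spatial derivative costs a factor $r$.

\subsection{Auxiliary Tools}
\begin{lemma}[Interpolation]\label{lem:interp}
For $1\le\rho\le M$,
\begin{align}
|f|_*&\lesssim\rho^{2+d/2}\big(\|G^{1/2}f\|_2+\rho^{-s}\nn f\big),\label{eq:I1}\\
|f|_*&\lesssim M^{2+d/2}\Big(\|\nabla Gf\|_2+\frac{\eps}{TM}\nn f\Big).\label{eq:I2}
\end{align}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, the frequencies $|\xi|\ge M$ contribute $\mathcal O(\lambda(M)M^{d/2}\eps\nn f)$, and $\lambda(M)\lesssim M/T$. For \eqref{eq:I1}, use $\lambda\le2|\xi|^2\psi^{1/2}$ and Cauchy--Schwarz on the ball $|\xi|\le\rho$ and on each dyadic shell between $\rho$ and $M$. For \eqref{eq:I2}, use $\lambda\le2M^2|\xi|\psi$ on the ball $|\xi|\le M$.
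\end{proof}

\begin{lemma}[Products and Reciprocals]\label{lem:prod}
We have $E_{4r}(fg)\lesssim\|f\|_\infty E_r(g)+\|g\|_\infty E_r(f)$. If $f\gtrsim1$, $\|f\|_{C^1}\lesssim1$, and $E_r(f)\le Y\phi(r)\varpi(r)$ for all $r$, where $Y\ge1$, then $E_r(1/f)\lesssim Y\phi(r)\varpi(r)$.
\end{lemma}
\begin{proof}
For the first claim, subtract $(S_rf)(S_rg)$, whose spectrum lies in $|\xi|<4r$.

For the second, put $\omega=Y\phi\varpi$ and $g=1-f/\|f\|_\infty$, so that $1/f=\|f\|_\infty^{-1}\sum_{j\ge0}g^j$. Since $g$ is Lipschitz, there are constants $\varrho<1$ and $r_1$ such that $\|g\|_\infty\le\varrho$ and $\|S_{r'}g\|_\infty\le\varrho$ for $r'\ge r_1$. Let $j\ge1$ and $r'=r/(2j)$. If $r'\ge r_1$, subtracting $(S_{r'}g)^j$ gives $E_r(g^j)\lesssim j\varrho^{j-1}\omega(r')$. If $r'<r_1$, the same bound holds because $\omega(r')\gtrsim1$. Finally $\omega(r')\lesssim j^{C}\omega(r)$, and we sum over $j$.
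\end{proof}

\begin{lemma}[Commutators]\label{lem:comm}
Let $r\ge8$ be dyadic, let $\beta$ be real and Lipschitz, and let $f\in L^2$ be real. With $y=P_rf$,
\[
\|P_r\partial_i(\beta f)-\beta\,\partial_iP_rf\|_2\lesssim\Lip(\beta)\|f\|_2,\qquad
\Big|\int y\,\beta\,\partial_iKy\Big|\lesssim\Lip(\beta)\,\phi(r)\|y\|_2^2 .
\]
\end{lemma}
\begin{proof}
If $J$ is a convolution operator, the $L^2$ operator norm of $[J,\beta]$ is at most $\Lip(\beta)$ times the first absolute moment of its kernel. For $J=\partial_iS_r$ this moment is $\mathcal O(1)$. Also $[\partial_i,\beta]f=(\partial_i\beta)f$. These two facts prove the first claim.

For the second, take $J=\partial_iK(S_{4r}-S_{r/2})$ if $r<M$, and $J=\partial_iKH_{M/2}$ if $r=M$. Then $Jy=\partial_iKy$, and the moment is $\mathcal O(\phi(r))$. Since $J$ is antisymmetric, $\int y\beta Jy=-\frac12\int y\,[J,\beta]y$.
\end{proof}

\begin{lemma}[Sampling Noise]\label{lem:noise}
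Let $p\in\mathcal P$ and $\zeta=\mu-p$. There is an event $\Omega$ of probability at least $1-1/n$ on which
\begin{gather}
\Big(\sum_{|\xi|\le2^jN}|\hat\zeta(\xi)|^2\Big)^{1/2}\lesssim(1+j)\,2^{jd/2}\eps\qquad(j=0,1,2,\dots),\label{eq:P1}\\
\|K\zeta\|_{W^{1,\infty}}+\|\nabla G\zeta\|_{W^{1,\infty}}\lesssim\tau^{-d-2}\eps .\label{eq:P2}
\end{gather}
In particular, $\|G^{1/2}\zeta\|_2\lesssim\eps$ and $E_M(G\zeta)\lesssim\psi(M)\eps$ on $\Omega$.
\end{lemma}
\begin{proof}
We use Talagrand's inequality in the following form~\cite{bousquet}. For a separable class of functions bounded by $b_0$ and with variances at most $\sigma^2$, the supremum $X$ of $|\int f\dd\zeta|$ satisfies
\[
X\le2\E X+C\big(\sigma\sqrt{x/n}+b_0x/n\big)
\]
with probability at least $1-e^{-x}$. Take the real trigonometric polynomials with $\|f\|_2\le1$ and spectrum in $|\xi|\le2^jN$. Then $\sigma\lesssim1$, $b_0\lesssim(2^jN)^{d/2}$ and $\E X\lesssim2^{jd/2}\eps$. The choice $x=j+2\log n$ and a union bound give \eqref{eq:P1}, since $N^d\ge\log n$.

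If $|f|\lesssim1$ and $\Lip(f)\lesssim n$, Hoeffding's inequality on a grid of mesh $n^{-2}$ gives $\|f*\zeta\|_\infty\lesssim\sqrt{\log n/n}\le\eps$ with probability at least $1-n^{-2}$. By \eqref{eq:kernel}, each periodic kernel of $K$, $\nabla K$, $\nabla G$ and $\nabla^2G$ has the form $\tau^{-d-2}(f+f_1)$. Here $f$ is as above, and $f_1$ is bounded and supported in the ball of radius $2/n$. Dominate $|f_1|$ by a bounded $\mathcal O(n)$-Lipschitz function $f_2$ supported in the ball of radius $3/n$. Then $|f_1*\zeta|\le f_2*(\zeta+2p)\lesssim\eps$ with the same probability. This proves \eqref{eq:P2}.

The last two bounds follow by summing \eqref{eq:P1} over shells.
\end{proof}

\begin{lemma}[A Regular Target and a Small Forcing]\label{lem:split}
Put $\tilde p=S_N\mu$, $b=U_{\tilde p}$ and $e=U_\mu-b$. On $\Omega$, we have $\|\tilde p-p\|_2\lesssim\eps$, $\nn{\tilde p}\lesssim1$, $K\tilde p\gtrsim1$, $K\mu\gtrsim1$, and
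\begin{equation}\label{eq:e}
\|b-\nabla\log p\|_{C^1}\lesssim\tau+\frac1M,\qquad
N\|e\|_2+\|\nabla e\|_2\lesssim\frac\eps T,\qquad
\|e\|_{W^{1,\infty}}\lesssim\frac1{TM^2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\tilde p-p=S_N\zeta-H_Np$. So \eqref{eq:P1} gives the first two claims, and Bernstein's inequality gives $\|\tilde p-p\|_{C^3}\lesssim N^{3+d/2}\eps\lesssim1/M$. The operators $K$ and $G$ are convolutions with probability densities of first moment $\mathcal O(\tau)$. The claims on $K\tilde p$ and $b$ follow.

Put $\eta=H_N\mu$, so that $e=(\nabla G\eta-bK\eta)/K\mu$. By \eqref{eq:P2}, the kernel bounds, and $\|H_Np\|_1\lesssim\eps$,
\[
\|K\eta\|_{W^{1,\infty}}+\|\nabla G\eta\|_{W^{1,\infty}}\lesssim\tau^{-d-2}\eps\le M^{m-s}/T .
\]
This proves $K\mu\gtrsim1$, $\|1/K\mu\|_{W^{1,\infty}}\lesssim1$, and the last bound in \eqref{eq:e}. Finally, \eqref{eq:sym1} and \eqref{eq:P1} give
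\[
N\|e\|_2+\|\nabla e\|_2\lesssim\Big(\sum_{|\xi|\ge N}\lambda^2|\hat\mu|^2\Big)^{1/2}
\lesssim\lambda(N)\sum_{j\ge0}2^{-jd}(1+j)2^{jd/2}\eps\lesssim\frac\eps T.\qedhere
\]
\end{proof}

\subsection{The Main Proof}
Theorem~\ref{thm:upper} follows from the next proposition, because $\chi^2(q\|p)\le L\|q-p\|_2^2$.

\begin{proposition}\label{prop}
Let $p,q_0\in\mathcal P$. On $\Omega$, for $0\le t\le T$,
\[
\nn{q_t}\lesssim1,\qquad Kq_t\gtrsim1,\qquad \|G^{1/2}(q_t-\tilde p)\|_2\lesssim\|q_0-p\|_2+\eps .
\]
Moreover, $\|q_t-p\|_2\lesssim\eps$ for $T/2\le t\le T$.
\end{proposition}

\paragraph{Setup.}
Write $h=q-\tilde p$, $u=Gh$ and $Q=Kq$. The function $h$ has mean zero. Since $\nabla G\tilde p=bK\tilde p$,
\begin{equation}\label{eq:v}
v=\frac{bKh-\nabla Gh}{Q}+e .
\end{equation}
Let $B$ be a large constant, to be chosen in Step~4. Let $[0,t^*]\subset[0,T]$ be the largest interval on which
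\begin{equation}\label{eq:boot}
\nn{q_t}\le B,\qquad Q_t\ge1/B .
\end{equation}
Both $\nn{q_t}$ and $\min Q_t$ are continuous in $t$, so $t^*>0$. Steps 1--3 take place on this interval. Only constants written $C_B$ may depend on $B$. The symbol $o(1)$ denotes a quantity that, for fixed $B$, tends to zero as $(\tau,1/n)\to(0,0)$, uniformly in $p$, $q_0$, $t$ and the sample in $\Omega$.

Put $q^\flat=S_Mq$ and $q^\sharp=H_Mq$. By \eqref{eq:boot}, $\|q^\flat\|_{H^{s-1}}+\|q^\flat\|_{C^3}\le C_B$ and $\|q^\sharp\|_2\le B\eps$. By \eqref{eq:I1} with $\rho=M$, $|q^\sharp|_*=o(1)$. Therefore
\begin{equation}\label{eq:flat}
\|Q-q^\flat\|_{C^1}+\|\nabla Gq-\nabla q^\flat\|_{C^1}=o(1).
\end{equation}

\paragraph{Step 1: A Weak Energy Decays.}
Let
\[
\mathcal E:=\int\frac{(G^{1/2}h)^2}{p}\asymp\|G^{1/2}h\|_2^2,\qquad \Phi:=G^{1/2}\big(p^{-1}G^{1/2}h\big),
\qquad\text{so that}\qquad \tfrac12\mathcal E'=\int qv\cdot\nabla\Phi .
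\]
The function $\xi\mapsto(1+\tau^2|\xi|^2)^{1/2}$ is $\tau$-Lipschitz. Hence
\[
\Big|\frac{\psi(|\xi|)^{1/2}}{\psi(|\xi-\xi'|)^{1/2}}-1\Big|\lesssim\min\Big\{\tau,\frac1{1+|\xi|}\Big\}(1+|\xi'|)^{\frac{m+2}2}.
\]
Also $\sum_{\xi'}(1+|\xi'|)^{(m+4)/2}|\widehat{1/p}(\xi')|\lesssim1$, because $\|1/p\|_{H^s}\lesssim1$. Young's inequality on $\mathbb Z^d$ now gives
\begin{equation}\label{eq:Phi}
\|\Phi-u/p\|_{H^1}\lesssim\tau\|u\|_{H^1},\qquad \|\Phi-u/p\|_{H^2}\lesssim\|u\|_{H^1}.
\end{equation}
By \eqref{eq:flat}, $w:=q^\flat/Q$ equals $1+o(1)$ in $C^1$. By \eqref{eq:v} and $Kh=u-\kappa\Delta u$,
\[
qv=-w(\nabla u-bu)-\kappa\,wb\,\Delta u+(q^\flat e+q^\sharp v).
\]
We pair each of the three terms with $\nabla\Phi$.

\emph{(i) Score term.} By \eqref{eq:e}, \eqref{eq:Phi} and the Poincar\'e inequality for $p$,
\[
\int w(\nabla u-bu)\cdot\nabla\Phi=\int p\,|\nabla(u/p)|^2+o(1)\|u\|_{H^1}^2\ge c\|u\|_{H^1}^2 .
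\]

\emph{(ii) Residual term.} By \eqref{eq:Phi}, $\nabla\Phi=p^{-1}\nabla u+F$ with $\|F\|_{H^1}\lesssim\|u\|_{H^1}$. One integration by parts bounds $|\int\Delta u\,wb\cdot F|$ by $C\|u\|_{H^1}^2$. For $\beta=wb/p$, the same bound follows from
\[
\int\Delta u\;\beta\cdot\nabla u=\frac12\int(\dv\beta)|\nabla u|^2-\sum_{i,j}\int\partial_i\beta_j\,\partial_iu\,\partial_ju .
\]
The residual term therefore contributes $\mathcal O(\kappa)\|u\|_{H^1}^2$.

\emph{(iii) Forcing.} By \eqref{eq:v}, $\|v\|_\infty\le C_B|h|_*+\|e\|_\infty$. Using \eqref{eq:I2}, \eqref{eq:e} and $\eps M^{2+d/2}=o(1)$, we obtain
\[
\|q^\flat e+q^\sharp v\|_2\le C_B\|e\|_2+B\eps\|v\|_\infty\le o(1)\|\nabla u\|_2+C_B\frac{\eps}{TM}.
\]
Combining the three estimates gives
\begin{equation}\label{eq:energy}
\mathcal E'\le-c\|\nabla u\|_2^2+C_B\Big(\frac{\eps}{TM}\Big)^2 .
\end{equation}

Define the frequency resolved at time $t$ by $R(t):=(\tau^{-m-2}t)^{1/m}$, so that $R(T)=M$. By \eqref{eq:sym2}, there is a constant $\Lambda_0\ge1$ with the following property. If $\Lambda_0\le\Lambda\le T$, $\xi\ne0$ and $a(|\xi|)<1/\Lambda$, then $|\xi|\gtrsim R(\Lambda)$, and so $\psi(|\xi|)\lesssim\Lambda^{-1}R(\Lambda)^{-2}$. At all other nonzero frequencies, $\psi\le\Lambda|\xi|^2\psi^2$. Hence
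\[
\mathcal E\le C\Lambda\|\nabla u\|_2^2+C_B\Lambda^{-1}R(\Lambda)^{-2s-2}.
\]
Since $(\eps/TM)^2=T^{-2}R(T)^{-2s-2}$, inequality \eqref{eq:energy} gives, for some constant $c_1\in(0,1]$,
\[
\mathcal E'\le-c_1\Lambda^{-1}\mathcal E+C_B\Lambda^{-2}R(\Lambda)^{-2s-2}.
\]
Fix a constant $\ell\ge4s$ with $T^{1-\ell}\le M^{-2s-2}$, which is possible by \eqref{eq:scalefacts}. Take $\Lambda=\Lambda_0+c_1t/\ell\le T$. Then $(\Lambda^\ell\mathcal E)'\le C_B\Lambda^{\ell-2}R(\Lambda)^{-2s-2}$, and the right-hand side increases with $t$. Integration gives
\begin{equation}\label{eq:decay}
\mathcal E(t)\le C_B\big(t^{-\ell}+t^{-1}R(t)^{-2s-2}\big),\qquad1\le t\le t^* .
\end{equation}
Apply \eqref{eq:I1} with $\rho(t):=\min\{R(t),t^2\}$. This yields $|h_t|_*\le C_B\rho(t)^{2+d/2-s}\le C_B\rho(t)^{-m-3}$. The function $\rho(t)^m/t$ is non-decreasing and at least $1$ for $t\ge1$. Therefore
\begin{equation}\label{eq:tail}
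\int_t^{t^*}|h_{t'}|_*\dd t'\le C_B\,\rho(t)^{-3},\qquad 1\le t\le t^*.
\end{equation}

\paragraph{Step 2: Low Norms Are Bounded Independently of $B$.}
Let $\bar q$ solve the Fokker--Planck equation $\partial_t\bar q=\dv(p\nabla(\bar q/p))$ with $\bar q_0=q_0$, and let $j=\lfloor d/2\rfloor+4\le s-1$. The ratio $f=\bar q/p$ solves $\partial_tf=\Delta f+\nabla\log p\cdot\nabla f$. The maximum principle, the Poincar\'e inequality and the standard $H^j$ energy estimate give
\[
\bar q_t\ge c,\qquad \|\bar q_t-p\|_{H^j}\le Ce^{-ct}.
\]
By \eqref{eq:e} and \eqref{eq:flat}, $qv=q^\flat\nabla\log p-\nabla q^\flat+o(1)$ in $L^2$. Applying $K$ and using \eqref{eq:flat} again, we find
\[
\partial_tQ=\dv\big(p\nabla(Q/p)+F_1\big),\qquad \|F_1\|_2=o(1).
\]
Thus $z=(Q-\bar q)/p$ satisfies $(\int pz^2)'\le-\int p|\nabla z|^2+o(1)$. Also $\int pz=0$ and $\|z_0\|_2=o(1)$. By the Poincar\'e inequality, $\|z_t\|_2=o(1)$ uniformly in $t$.

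It follows that $q^\flat-\bar q$ is $o(1)$ in $L^2$. It is bounded by $C_B$ in $H^j$, so it is $o(1)$ in $H^{j-1}$, where $j-1>d/2+2$. Moreover $|p-\tilde p|_*=o(1)$ by \eqref{eq:I1}. We conclude that
\begin{equation}\label{eq:low}
Q\ge c_2,\qquad \|q\|_2+\|q^\flat\|_{C^2}+\|Q\|_{C^1}\le C,\qquad |h_t|_*\le Ce^{-ct}+o(1),
\end{equation}
with constants independent of $B$.

Put $\Gamma(t):=|h_t|_*+1/T$. Choose $t_0=t_0(B)$ so that the right-hand side of \eqref{eq:tail} is at most $1$ at $t=t_0$. Using \eqref{eq:low} before $t_0$ and \eqref{eq:tail} afterwards, together with \eqref{eq:v}, we get
\begin{equation}\label{eq:Gamma}
\Lip(v_t)\lesssim\Gamma(t),\qquad \int_0^{t^*}\Gamma\dd t\le C .
\end{equation}

\paragraph{Step 3: Smoothness Propagates.}
Let $Y(t)=1+\sup_{t'\le t}\nn{q_{t'}}$ and $\theta=1/Q$. Fix a dyadic $r\ge r_0$, where $r_0\ge128$ is a constant chosen below. Write $P=P_r$, $f_\lo=S_{r/8}f$ and $f_\hi=f-f_\lo$. The operator $P$ annihilates any product of at most three low parts. By \eqref{eq:flat} and \eqref{eq:low},
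\[
\|q_\lo\|_{C^1}+\|\theta\|_{C^1}\lesssim1,\qquad \|q_\lo\theta-1\|_\infty\lesssim r^{-1}+o(1).
\]
Lemma~\ref{lem:prod} gives $E_{r'}(\theta)\lesssim Y\phi(r')\varpi(r')$ and $E_{r'}(b)\lesssim(r'\psi(r')+\phi(r'))\varpi(r')$ for $r'\ge1$. Applying the product bound and summing over shells yields
\begin{equation}\label{eq:coef}
\|\theta_\hi\|_{H^1}+\|(\theta b)_\hi\|_{H^1}\lesssim\big(a(r)+r\phi(r)Y\big)r^{-s}.
\end{equation}
We also have
\begin{equation}\label{eq:rphi}
r\phi(r)\le(r^{-1}+\tau^{1/2})\,a(r)+1 .
\end{equation}
Indeed, $\kappa r\le\tau^{1/2}$ if $r\le\tau^{-3/2}$. Otherwise $\kappa ra(r)\le\tau^{-m}r^{1-m}\le1$, because $m\ge3$.

Using \eqref{eq:v}, split the flux into four terms:
\[
qv=q_\hi v+q_\lo e+q_\lo\big(\theta b\,Kh_\hi-\theta\,\nabla Gh_\hi\big)+q_\lo\big(\theta b\,Kh_\lo-\theta\,\nabla Gh_\lo\big).
\]
We apply $P\dv$ to each term and measure errors in $L^2$.
\begin{enumerate}
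\item By Lemma~\ref{lem:comm}, the first gives $v\cdot\nabla Pq+\mathcal O(\Gamma Yr^{-s})$.
\item By \eqref{eq:e}, the second gives $\mathcal O(\eps/T)=\mathcal O(\Gamma r^{-s})$.
\item Put $\beta=q_\lo\theta b$. By Lemma~\ref{lem:comm}, the third gives $\beta\cdot\nabla KPh+q_\lo\theta\,APh$, with an error of order
\[
\|Kh_\hi\|_2+\|\nabla Gh_\hi\|_2\lesssim(r^{-1}+\kappa)\,a(r)Yr^{-s}.
\]
Replacing $q_\lo\theta$ by $1$ adds an error of order $(r^{-1}+o(1))\,a(r)Yr^{-s}$.
\item In the fourth, only $(\theta b)_\hi$ and $\theta_\hi$ contribute. By \eqref{eq:coef}, it gives $\mathcal O\big(|h|_*(a(r)+r\phi(r)Y)r^{-s}\big)$.
\end{enumerate}
Let $\mathcal A:=A+\beta\cdot\nabla K$. Using \eqref{eq:rphi} and $|h|_*\lesssim1$, we arrive at
\begin{equation}\label{eq:block}
\big\|(\partial_t+v\cdot\nabla)Pq+\mathcal APh\big\|_2\lesssim r^{-s}W,\qquad
W:=\Gamma Y+a(r)\big(1+(r^{-1}+o(1))Y\big).
\end{equation}

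We can read \eqref{eq:block} as an equation for $y=Pq$ with source $\mathcal AP\tilde p$, or as an equation for $y=Ph$ with source $-v\cdot\nabla P\tilde p$. In either case we pair it with $y$, which is legitimate for $L^2$ solutions because $v$ is Lipschitz~\cite{dl}. By Lemma~\ref{lem:comm}, transport and dispersion contribute
\[
\mathcal O\big((\Gamma+\phi(r))\|y\|_2^2\big)=\mathcal O\big(r^{-s}W\|y\|_2\big).
\]
If $r<M$, then $\int yAy\ge ca(r)\|y\|_2^2$. If $r=M$, then $\int yAy\ge0$, and we add $ca(M)\|y\|_2^2\lesssim\Gamma\|y\|_2^2$ to both sides. In both cases,
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\|y\|_2+ca(r)\|y\|_2\lesssim r^{-s}(W+\sigma),\qquad
\sigma:=\begin{cases}\lambda(r),&y=Pq,\\ r^{3/2}\|v\|_\infty,&y=Ph.\end{cases}
\end{equation}
For the second value of $\sigma$, we used that $P\tilde p$ has spectrum in $|\xi|\le4r^{3/2}$, including when $r=M$.

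If $\kappa r\le1$, we use $y=Pq$ throughout. Then $\sigma\le2a(r)$, and the damping absorbs the source.

If $\kappa r>1$, the damping is too weak for this. We use $y=Pq$ until time $t_r:=1/\lambda(r)$, so that $\int\sigma\dd t\le1$ on this interval. If $t_r<t^*$, we then switch to $y=Ph$, which changes $\|y\|_2$ by $\mathcal O(r^{-s})$. Here $r>\tau^{-2}$, so $t_r\ge\frac12\tau^mr^{m-1}\ge\frac12r^{1/2}$ and $\rho(t_r)\gtrsim r^{2/3}$. By \eqref{eq:tail} and \eqref{eq:e},
\[
\int_{t_r}^{t^*}r^{3/2}\|v\|_\infty\dd t\le C_Br^{-1/2}+CM^{-1/2}=o(1).
\]

Integrating \eqref{eq:ode} thus gives, for every dyadic $r\ge r_0$,
\[
r^s\|P_rq_t\|_2\le C+C\int_0^t\Gamma Y\dd t'+C\big(r_0^{-1}+o(1)\big)Y(t).
\]
Sum these bounds to estimate $\|H_rq_t\|_2$, and use $\|q_t\|_2\le C$ at frequencies below $4r_0$. We obtain
\[
Y(t)\le Cr_0^s+C\int_0^t\Gamma Y\dd t'+C\big(r_0^{-1}+o(1)\big)Y(t),
\]
where $C$ depends on neither $r_0$ nor $B$. Choose $r_0$ so that the last term is at most $Y(t)/2$. Gr\"onwall's inequality and \eqref{eq:Gamma} give $Y(t^*)\le C_2$, with $C_2$ independent of $B$.

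\paragraph{Step 4: Closing the Argument.}
Choose $B>2\max\{C_2,1/c_2\}$ so that \eqref{eq:boot} is also strict at $t=0$. Then choose $\tau_0$ and $n_0$ so that all the $o(1)$ terms above are small enough. Both inequalities in \eqref{eq:boot} are strict at $t^*$, and hence $t^*=T$. This proves the first two bounds in Proposition~\ref{prop}. The third follows by integrating \eqref{eq:energy}.

For $T/2\le t\le T$, \eqref{eq:decay} gives $\mathcal E(t)\lesssim\eps^2/(TM^2)\asymp\psi(M)\eps^2$. Therefore
\[
\|h_t\|_2^2\lesssim\frac{\mathcal E(t)}{\psi(M)}+E_M(h_t)^2\lesssim\eps^2 .
\]
Since $\|\tilde p-p\|_2\lesssim\eps$, Proposition~\ref{prop} and Theorem~\ref{thm:upper} follow.\qed

\section{Proof of the Lower Bound}\label{app:lower}
\subsection{Proof Roadmap and the Hard Target}
\paragraph{Proof Roadmap.}
The target has a slow variation in $x_1$, which activates the residual, and a fine oscillation in $x_2$, which the residual does not help to learn. Short horizons miss the oscillation. For long horizons, a model that stayed close to $p$ would feel an almost constant force from the noise at frequency $N$, and that force would move it away. This second argument needs no stability estimate, so it applies to arbitrarily long training.

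\paragraph{The Hard Target.}
Let $M_1=\lceil M\rceil$. For $\delta_1\in\{0,\delta\}$, put
\[
p^\circ=1+\delta_1\cos x_1,\qquad p=p^\circ+\delta\eps\cos(M_1x_2).
\]
The constant $\delta\in(0,\frac14]$ is chosen so that $p^\circ,p\in\mathcal P$. Define
\[
b^\circ=U_{p^\circ}=-\frac{\delta_1\psi(1)\sin x_1}{1+\delta_1\phi(1)\cos x_1}\,\mathbf e_1,\qquad
w^\circ=\frac{p^\circ}{Kp^\circ},\qquad
\mathcal Lf=\dv\big(w^\circ(\nabla Gf-b^\circ Kf)\big).
\]
The coefficients are uniformly bounded and depend only on $x_1$. For any probability measure $\pi$,
\begin{equation}\label{eq:exact}
(U_\pi-b^\circ)K\pi=\nabla G\pi-b^\circ K\pi=(\nabla G-b^\circ K)(\pi-p^\circ).
\end{equation}
Write $p^\circ=w^\circ\big(K\pi-K(\pi-p^\circ)\big)$ for $\pi=\mu$ and for $\pi=q$. Then \eqref{eq:flow} takes the exact form
\begin{equation}\label{eq:lin}
\begin{gathered}
\partial_tq=\mathcal L(q-\mu)-\dv\mathcal N,\\
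\mathcal N:=(q-p^\circ)v-w^\circ(U_\mu-b^\circ)K(\mu-p^\circ)+w^\circ(U_q-b^\circ)K(q-p^\circ).
\end{gathered}
\end{equation}

\subsection{Auxiliary Tools and the Main Proof}
\begin{lemma}[Short Horizons Miss the Signal]\label{lem:bias}
Let $\delta_1\in\{0,\delta\}$ and $q_0=p^\circ$. There is a constant $c_0\in(0,1]$ such that, on $\Omega$, $\|q_t-p\|_1\ge\delta\eps/4$ for all $t\le c_0T$.
\end{lemma}
\begin{proof}
Let $t\le T$ and $\pi\in\{\mu,q_t\}$. By Lemmas~\ref{lem:noise} and~\ref{lem:split} and Proposition~\ref{prop}, $K\pi\gtrsim1$ and $\|G^{1/2}(\pi-p^\circ)\|_2\lesssim\eps$. So \eqref{eq:sym1} and \eqref{eq:exact} give
\[
\|K(\pi-p^\circ)\|_2\lesssim\eps,\qquad \|U_\pi-b^\circ\|_2\lesssim\eps/\tau .
\]
Splitting at frequency $M$ gives $\|q_t-p^\circ\|_2\lesssim\psi(M)^{-1/2}\eps\asymp MT^{1/2}\eps$. Hence $\|\mathcal N\|_1\lesssim MT^{1/2}\eps^2/\tau$.

Take the Fourier coefficient of \eqref{eq:lin} at $\xi_0=M_1\mathbf e_2$. Since $\xi_0\cdot b^\circ=0$, the linear term equals
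\[
-M_1^2\int w^\circ\,G(q-\mu)\,e^{-iM_1x_2}.
\]
Only frequencies with $\xi_2=M_1$ contribute to this integral. So the term is $\mathcal O\big(M^2E_M(G(q-\mu))\big)=\mathcal O(a(M)\eps)$. Since $\hat q_0(\xi_0)=0$,
\[
|\hat q_t(\xi_0)|\lesssim\frac tT\,\eps+M^2T^{3/2}\tau^{-1}\eps^2\le\Big(\frac tT+M^{3m/2+2-s}\Big)\eps .
\]
For small $c_0$ and large $n$, this gives $|\hat q_t(\xi_0)|\le\delta\eps/4$. On the other hand, $\hat p(\xi_0)=\delta\eps/2$.
\end{proof}

Fix $\chi_1\in C_c^\infty((1,4)^d)$ with $\chi_1=1$ on $[2,3]^d$. Let $\Pi$ be the multiplier with symbol $\chi_1(\xi/N)$.

\begin{lemma}[Size of the Noise Force]\label{lem:force}
Let $\delta_1=\delta$. Then $\Pi\mathcal L$ has norm $\mathcal O(1/T)$ on $L^2$, and from finite measures to $L^1$. The function $Z:=\Pi\mathcal L\zeta$ satisfies $\|Z\|_1\ge c\eps/T$ with probability at least $c$.
\end{lemma}
\begin{proof}
The operator $\mathcal L$ does not change the frequency $\xi_2$, so $\Pi\mathcal L=\Pi\mathcal LH_{N/2}$. The kernels of $\Pi\dv$, $\nabla GH_{N/2}$ and $KH_{N/2}$ have $L^1$ norms $\mathcal O(N)$, $\mathcal O(N\psi(N))$ and $\mathcal O(\phi(N))$. Both operator norms are therefore $\mathcal O(\lambda(N))=\mathcal O(1/T)$.

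Let $\beta^\circ(x_1)$ be the first component of $w^\circ b^\circ$. For a point mass at $y$, the Fourier coefficient of its image under $\mathcal L$ at $\xi\in[2N,3N]^d$ is $\sum_{l\in\mathbb Z}g_l\,e^{-i(\xi-l\mathbf e_1)\cdot y}$, where
\[
g_l=-\xi\cdot(\xi-l\mathbf e_1)\,\psi(|\xi-l\mathbf e_1|)\,\widehat{w^\circ}(l)-i\xi_1\,\phi(|\xi-l\mathbf e_1|)\,\widehat{\beta^\circ}(l).
\]
The function $\beta^\circ$ is $-\sin x_1$ times an even function bounded below by a positive constant. So $\widehat{\beta^\circ}(0)=0$ and $|\widehat{\beta^\circ}(1)|\gtrsim1$. It follows that $|g_0|\gtrsim a(N)$ and $|g_1|\ge cN\phi(N)-Ca(N)$. Consequently,
\[
|g_0|+|g_1|\gtrsim a(N)+N\phi(N)\ge\lambda(N)\asymp1/T .
\]
The Fourier series in $y$ has no constant term, and $p\ge1/L$. Its variance under $p$ is therefore at least $L^{-1}\sum_l|g_l|^2$. Summing over $\xi$ gives
\[
\E\|Z\|_2^2\gtrsim\frac{N^d}{nT^2}=\frac{\eps^2}{T^2}.
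\]

Let $z_y$ be the image under $\Pi\mathcal L$ of the point mass at $y$. The two operator bounds and Bernstein's inequality give $|z_y(x)|\lesssim N^d/T$ and $\int|z_y(x)|^2\dd y\lesssim N^d/T^2$ for every $x$. The value $Z(x)$ is a centered average of $n$ independent copies of $z_y(x)$. Hence
\[
\E|Z(x)|^4\lesssim\frac{N^{2d}}{n^2T^4}+\frac{N^{3d}}{n^3T^4}\lesssim\frac{\eps^4}{T^4}.
\]
By H\"older's inequality, $\E\|Z\|_1\ge(\E\|Z\|_2^2)^{3/2}(\E\|Z\|_4^4)^{-1/2}\gtrsim\eps/T$. Also $\E\|Z\|_1^2\lesssim\eps^2/T^2$. The Paley--Zygmund inequality completes the proof.
\end{proof}

\begin{lemma}[Long Horizons Acquire the Noise]\label{lem:var}
Let $\delta_1=\delta$ and $q_0\in\mathcal P$. There is an event contained in $\Omega$, of probability at least $c$, on which $\Err(S)\ge c\eps^2$ for all $S\ge c_0T$.
\end{lemma}
\begin{proof}
We work on the intersection of $\Omega$ with the event of Lemma~\ref{lem:force}.

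First, every probability measure $\pi$ satisfies $\|U_\pi\|_\infty\lesssim\tau^{-2}$. Indeed, \eqref{eq:kernel} and $\tau\le1$ give $k_\tau(z')\lesssim k_\tau(z)e^{-(|z'|-|z|)/2}$ for $|z'|\ge|z|$. Comparing every lift of a point with its lift nearest to $x$ shows that the mean shift at $x$ is $\mathcal O(1)$. This handles $\kappa=\tau^2$. The case $\kappa=0$ follows because $G\pi\gtrsim k_\tau*\pi$.

Next, we claim that
\[
\|U_q-b^\circ\|_\infty\lesssim\tau^{-d-2}\|q-p^\circ\|_1 .
\]
If $Kq\ge Kp^\circ/2$ everywhere, this follows from \eqref{eq:exact} and the kernel bounds. Otherwise $\tau^{-d}\|q-p^\circ\|_1\gtrsim\|K(q-p^\circ)\|_\infty\gtrsim1$, and it follows from the previous paragraph.

On $\Omega$, Lemmas~\ref{lem:noise} and~\ref{lem:split} give $\|U_\mu-b^\circ\|_\infty\lesssim\tau^{-d-2}\eps$ and $\|K(\mu-p^\circ)\|_1\lesssim\eps$. Thus, at every time $t\ge0$,
\[
\|\mathcal N_t\|_1\lesssim\tau^{-d-2}\big(\|q_t-p\|_1^2+\eps^2\big).
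\]
Since $q-\mu=(q-p)-\zeta$, equation \eqref{eq:lin} gives
\[
Z=-\partial_t\Pi(q_t-p)+\Pi\mathcal L(q_t-p)-\Pi\dv\mathcal N_t .
\]
The left-hand side does not depend on $t$. Integrate against $S^{-1}\chi_2(t/S)$, where $\chi_2\in C_c^\infty((\frac12,1))$ has integral one, and integrate the first term by parts. Lemma~\ref{lem:force} and Cauchy--Schwarz give
\[
\frac{c\eps}T\le\|Z\|_1\lesssim\Big(\frac1S+\frac1T\Big)\Err(S)^{1/2}+N\tau^{-d-2}\big(\Err(S)+\eps^2\big).
\]
We may assume that $\Err(S)\le\eps^2$. Since $TN\tau^{-d-2}\eps\lesssim M^{m+3/2-s}\to0$, the last term is absorbed by the left-hand side for large $n$. For $S\ge c_0T$, what remains is $\Err(S)^{1/2}\gtrsim\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the second statement, take $\delta_1=\delta$ and $q_0=p^\circ$. On the event of Lemma~\ref{lem:var}, that lemma covers all $S\ge c_0T$, and Lemma~\ref{lem:bias} covers all $S\le c_0T$.

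For the first statement, let $q_0\equiv1$ and fix $S$. If $S\le c_0T$, apply Lemma~\ref{lem:bias} with $\delta_1=0$. Otherwise apply Lemma~\ref{lem:var}. In both cases, some $p\in\mathcal P$ has $\E\,\Err(S)\gtrsim\eps^2$.
\end{proof}

\end{document}
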